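# The stochastic complexity of spin models at finite sample size: How complex are pairwise models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beretta, Battistin, de Mulatier, Mastromatteo and Marsili computed the stochastic complexity of independent and complete spin models, and conjectured that extended networks of interactions are complex. We prove a sharp form of this conjecture, at finite sample size as well as in the large-sample limit. For any model with $m$ interactions on $n$ spins, the logarithm of the Fisher volume is at most $\frac m2\log n+O(m)$. This bound is attained, up to $O(m\log\log n)$, by every dense pairwise model and by the fully connected models of any fixed order at least two. It is also attained by the Ising model on every regular graph whose connectivity exceeds a fixed power of $\log n$. For all these models, the stochastic complexity of $N$ samples is, to leading order, $\frac m2\log(Nn)$ when $N\ge m$. For smaller $N$, down to $m/n$ times a power of $\log n$, it is $m\log(N\sqrt{n/m})+O(m\log\log n)$.

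---

A model that can be tuned to many datasets says little by fitting one of them. Minimum Description Length turns this remark into a number, the stochastic complexity, which is subtracted from the log-likelihood when models are compared [1, 2]. This number is usually replaced by its expansion for a fixed model and infinitely many samples. In inference on many variables, however, the parameters often outnumber the samples.

Beretta et al. [3] studied the constant term of the expansion for spin models. They proved its invariance under gauge transformations, evaluated it for independent and complete models, and computed it numerically for four spins. On this basis they conjectured that fully connected pairwise models are complex.

Later work gives closed forms for products of complete models [4, 5] and bounds for logistic regression [6]. The dependence on the sample size is understood for complete models, which are multinomial families [7]. These results do not give the growth of the complexity of the fully connected pairwise model, and we know of no published determination of it.

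Here we ask how complex this model is, which other models are as complex, and how the answer changes with the amount of data. All proofs are in the Appendix.

### Spin models and their marginal polytope

Let $\mathbf s\in\{\pm1\}^n$. A model $\mathcal M$ is a set of $m$ nonempty subsets $\mu$ of the spins. Each subset defines an operator $\phi^\mu(\mathbf s)=\prod_{i\in\mu}s_i$ of order $|\mu|$. With $\phi=(\phi^\mu)_{\mu\in\mathcal M}$, the distributions of the model are

$$P_g(\mathbf s)=e^{g\cdot\phi(\mathbf s)}/Z(g),\qquad g\in\mathbb R^m .$$

We write $d=m/n$ for the number of operators per spin. The marginal polytope $\mathcal F$ is the convex hull of the vectors $\phi(\mathbf s)$.

### Stochastic complexity

The stochastic complexity of $N$ samples is $\log S_N$, where

$$S_N=\sum_{\mathbf s^{(1)},\dots,\mathbf s^{(N)}}\ \sup_g\ \prod_{i=1}^N P_g(\mathbf s^{(i)}).$$

It is the minimax regret of coding with the model [2]. Ref. [3] starts from the large-$N$ expansion

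$$\log S_N\simeq\frac m2\log\frac N{2\pi}+c_{\mathcal M},\qquad c_{\mathcal M}=\log\int\sqrt{\det\mathbb J(g)}\,dg, \tag{1}$$

where $\mathbb J=\nabla^2\log Z$ is the Fisher information. The first term is the penalty of the Bayesian Information Criterion (BIC). We estimate $S_N$ and $c_{\mathcal M}$ separately and never assume this expansion.

## Bounds that hold for every model

### The number of spins limits the complexity

**Theorem 1.** *For every spin model and every $N\ge1$, with absolute implied constants,*

$$c_{\mathcal M}\le\frac m2\log n+O(m), \tag{2}$$

$$\log S_N\le m\log\big(1+N/\sqrt d\big)+O(m), \tag{3}$$

$$\log S_N\le\frac m2\log\big(Nn\log(N+2)\big)+O(m). \tag{4}$$

The proof is in SI-1. By a gauge transformation [3], $n$ may be replaced throughout by the number of independent operators of the model.

### Ground sets force complexity

A *ground set* is the set of all maximizers of $g\cdot\phi(\mathbf s)$ for some $g$. Ground sets correspond bijectively to nonempty faces of $\mathcal F$. If there are $f$ of them, then (see SI-2)

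$$c_{\mathcal M}\ge\log f-\frac m2\log m-O(m), \tag{5}$$

$$\log S_N\ge\log f+\frac m2\log\frac Nm-O(m)\qquad(N\ge2m+2). \tag{6}$$

## What do complex models look like?

### Extended models

Fix a maximal order $k\ge2$. From now on implied constants may depend on $k$, and $C=C(k)$ is a sufficiently large constant. Let $\Lambda\ge\max(2,\log n)$. The main case is $\Lambda=\log n$.

A model is a *simplicial complex* if it contains every nonempty subset of each of its members. We call a simplicial complex of order at most $k$ **$\Lambda$-extended** if the following two conditions hold.

* **(E1)** Each spin lies in at most $\Lambda d$ operators. Each pair of spins lies in at most $d/\Lambda^C$ operators.
* **(E2)** Some of the pair operators form a graph $G$ on all $n$ spins that has vertex connectivity at least $\Lambda^C$, and whose maximum degree is at most $\Lambda$ times its minimum degree.

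For large $n$ and $\Lambda=\log n$, this covers the model with all operators of order at most $k$. It also covers the Ising model with fields on any regular graph of connectivity at least $2(\log n)^C$. One such graph is a ring with interactions of range $\lceil(\log n)^C\rceil$.

We call a pairwise model **$\Lambda$-dense** if it contains all $n$ fields and $m\ge n^2/\Lambda$. No regularity or connectivity is required in this case.

**Theorem 2.** *Let $\mathcal M$ be $\Lambda$-extended or $\Lambda$-dense. Then*

$$c_{\mathcal M}=\frac m2\log n+O(m\log\Lambda), \tag{7}$$

*and*

$$\log S_N=\begin{cases} m\log\dfrac N{\sqrt d}+O(m\log\Lambda), & d\Lambda^{4C}\le N\le m,\\[10pt] \dfrac m2\log(Nn)+O\big(m\log(\Lambda+\log N)\big), & N\ge m.\end{cases} \tag{8}$$

Comparison with Theorem 1 shows that, up to these errors, such a model is as complex as any model with the same $m$ and $n$, whatever the order of its interactions. Both quantities are gauge invariant, so the theorem holds on the whole complexity class of the model.

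### Three regimes of sample size

The trivial bound $S_N\le2^{nN}$ gives $\log S_N=O(m)$ for $N=O(d)$. For the fully connected pairwise model with $N=\lfloor n^\alpha\rfloor$, we therefore have

$$\lim_{n\to\infty}\frac{\log S_N}{m\log n}=\begin{cases}0,&0\le\alpha\le1,\\ \alpha-\frac12,&1<\alpha\le2,\\ \frac12(\alpha+1),&\alpha\ge2.\end{cases}$$

The limit jumps when the number of samples passes the number of spins. Its slope halves when the number of samples passes the number of parameters. Expansion (1) has the correct leading order exactly when $\alpha\ge2$. BIC predicts $\alpha/2$, which is incorrect for every $\alpha>0$.

### Where the complexity comes from

The lower bounds rest on the existence of many small ground sets.

**Proposition 3.** *Let $\mathcal M$ be $\Lambda$-extended and $d\Lambda^C\le N\le m$. Then $\mathcal M$ has at least $\big(N/(\Lambda^{O(1)}\sqrt d)\big)^m$ ground sets with at most $N/\Lambda^2$ configurations each.*

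To prove it, we use a small fraction of the spins to run Boolean circuits (SI-3). The couplings among the other spins store a vector of integers (SI-4). Each ground state answers one query about this vector, and the answers together determine it (SI-5).

Several ingredients come from earlier work.

* Castillo and Ferroni [8] obtained 0/1-polytopes with almost factorially many facets by writing a quadratic height in a few auxiliary bits. Our cost function uses the same device.
* Encoding circuits in ground states is standard; see for example [9].
* To keep simultaneous measurements from interfering, we adapt the induced matchings of Alon, Moitra and Sudakov [10, §2.2].
* The parity checks along lines in SI-4 are integer versions of those of finite-geometry codes.

### Summary

Among extended models with $\Lambda=n^{o(1)}$, the leading term of $c_{\mathcal M}$ depends only on $m$ and $n$. Neither the order nor the geometry of the interactions enters it.

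Some connectivity is necessary. For disjoint blocks of $b$ spins, $c_{\mathcal M}$ is additive, so (2) gives $c_{\mathcal M}\le\frac m2\log b+O(m)$. Blocks of polylogarithmic size thus have $c_{\mathcal M}\le O(m\log\log n)$. A ring of the same, sufficiently large, polylogarithmic degree has $c_{\mathcal M}\sim\frac m2\log n$.

## Conclusion

Fully connected pairwise models are complex, as conjectured in [3], and to leading order they are maximally so. Their $c_{\mathcal M}$ exceeds by a factor of order $\log n$ the value $m\log\pi$ proposed there as an upper bound. At $N=m$, the BIC term accounts for only two thirds of their stochastic complexity.

The results are asymptotic in $n$, and we have not optimized $C$. They leave open the shape of the jump inside the window $d<N<d\Lambda^{4C}$. They also do not cover lattices of bounded degree.

---

# Supporting Information Appendix

## SI-0. General framework

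The operators and the constant function are linearly independent, so $\dim\mathcal F=m$. The sequence $S_N$ is nondecreasing: choose $g$ from the first $N$ samples and sum over the last one.

The Fisher volume of the probability simplex on $m+1$ points is

$$v_m=\frac{\pi^{(m+1)/2}}{\Gamma((m+1)/2)},\qquad\log v_m=-\frac m2\log m+O(m).$$

We use the following published results.

**(Q1) Urysohn's inequality** [11]. A convex body $K\subset\mathbb R^m$ satisfies $\mathrm{vol}(K)^{1/m}\le O(1/m)\,\mathbb E\max_{x\in K}\gamma\cdot x$, where $\gamma$ is a standard Gaussian vector.

**(Q2) Edelman–Kostlan** [12, Thm. 7.1]. Let $u(g)$, $g\in\mathbb R^m$, be a smooth nonvanishing vector function, and let $\gamma_1,\dots,\gamma_m$ be independent standard Gaussian vectors. The expected number of solutions of $\gamma_1\cdot u(g)=\dots=\gamma_m\cdot u(g)=0$ is

$$v_m^{-1}\int\Big(\det\big[\partial_g\partial_{g'}\log (u(g)\cdot u(g'))\big]_{g'=g}\Big)^{1/2}dg .$$

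**(Q3) Kouchnirenko** [13]. A generic system of $m$ polynomials in $m$ variables with a common support has $m!\,\mathrm{vol}(K)$ zeros in $(\mathbb C^*)^m$, where $K$ is the convex hull of the support.

**(Q4) Censor-Hillel–Ghaffari–Kuhn** [14, Thm. 1.2]. A $t$-vertex-connected graph on $n$ vertices has $\Omega(t/\log^5n)$ disjoint connected dominating sets. A set is dominating if every vertex outside it has a neighbour in it.

**(Q5) Gilbert–Varshamov** (see [10, Lemma 2.9]). If $12$ divides $\ell$, there is a binary linear code of length $\ell$, dimension $\ell/6$ and minimum distance at least $\ell/4$.

## SI-1. Proof of Theorem 1

### The volume of the marginal polytope

The maximum of $2^n$ centred Gaussians of variance $m$ has mean $O(\sqrt{mn})$. Hence (Q1) gives

$$\mathrm{vol}(\mathcal F)\le O(1/\sqrt d)^m .$$

For the fully connected pairwise model, this order of magnitude is known to be exact [15].

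Apply (Q2) to the vector with coordinates $u_{\mathbf s}(g)=e^{g\cdot(\phi(\mathbf s)+\mathbf 1)/2}$. The matrix in (Q2) is $\mathbb J/4$, so the expected number of solutions is $2^{-m}e^{c_{\mathcal M}}/v_m$. The equations are polynomial in the variables $e^{g^\mu}$, with Newton polytope $(\mathcal F+\mathbf 1)/2$. By (Q3),

$$e^{c_{\mathcal M}}\le v_m\,m!\,\mathrm{vol}(\mathcal F).$$

This gives (2).

### Counting sufficient statistics

Let $L(N)$ be the number of values of $T=\sum_{i\le N}\phi(\mathbf s^{(i)})$. It is nondecreasing in $N$ and at most $(N+1)^m$. Unit cubes centred at these integer points have disjoint interiors and lie in $N\mathcal F+[-\frac12,\frac12]^m$. So (Q1) gives

$$L(N)\le O(1+N/\sqrt d)^m. \tag{9}$$

The likelihood depends on the sample only through $T$. Therefore $S_N=\sum_T\sup_gP_g^{\otimes N}(T)\le L(N)$, which is (3).

### Large samples

We lower the rank of a Gram matrix by polynomial approximation, in the spirit of [16].

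Put $M=L(N)$. For each $T$, choose $g_T$ attaining at least half of $\sup_gP_g^{\otimes N}(T)$. Define unit vectors $u_T=(\sqrt{P_{g_T}(\mathbf s)})_{\mathbf s}$ and $U_T=u_T^{\otimes N}$. Let $E_T$ be the coordinate projection onto the samples with statistic $T$. Then

$$S_N\le2\sum_T\|E_TU_T\|^2 .$$

If $Y$ is a sum of $N$ independent uniform signs, then $\cos^N\vartheta=\mathbb E\cos(Y\vartheta)$. Each $\cos(Y\vartheta)$ is a polynomial of degree $|Y|$ in $\cos\vartheta$. Dropping the terms with $|Y|>D$ gives the classical approximation [17] of $x^N$ on $[-1,1]$ by a polynomial $q$ of degree at most $D$, with error at most $2e^{-D^2/2N}$. Take

$$D=\Big\lceil\sqrt{2N\log(2M^2)}\Big\rceil=O\big(\sqrt{Nm\log(N+2)}\big),$$

so that the error is at most $M^{-2}$.

The matrix $\big(q(u_T\cdot u_{T'})\big)$ has rank at most $2L(D)$. To see this, multiply terms by powers of $\|u_T\|^2=1$. Each column becomes a combination of monomials of degree $D$ or $D-1$ in the coordinates of $u_T$. As a function of $T$, a monomial of a given degree depends only on the sum of the vectors $\phi(\mathbf s)$ of its factors.

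This matrix differs from the Gram matrix of the $U_T$ by at most $1/M$ in operator norm. So the eigenvalues of the Gram matrix beyond the $2L(D)$ largest have sum at most $1$. Hence some orthogonal projection $\Pi$ of rank at most $2L(D)$ satisfies $\sum_T\|U_T-\Pi U_T\|^2\le1$.

We have $\|E_T\Pi U_T\|^2\le\mathrm{tr}(E_T\Pi)$, and $\sum_TE_T$ is the identity. Therefore

$$S_N\le4\sum_T\|E_T\Pi U_T\|^2+4\le8L(D)+4 .$$

Together with (9), this proves (4). ∎

## SI-2. From ground sets to complexity

### Layers

Choose $j$ such that $\mathcal F$ has $f_j\ge f/(m+1)$ faces of dimension $j$. For each such face $E$, fix a chain of faces

$$\emptyset=F_{-1}\subset F_0\subset\dots\subset F_m=\mathcal F,\qquad\dim F_i=i,\quad F_j=E .$$

*Layer $i$* of this chain consists of the configurations with $\phi(\mathbf s)\in F_i\setminus F_{i-1}$. Given a probability measure on configurations, let $p_i$ be the mass of layer $i$. The measure *selects* $E$ if $p_i>p_{i'}$ whenever $i\le j<i'$.

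*(a) A measure selects at most one $j$-face.*

Suppose it selects $E$, and let $E'$ be another $j$-face. Points from distinct layers are affinely independent, so $E'$ meets at most $j+1$ layers of the chain of $E$. One of these has index above $j$, since $E'\not\subset E$. Hence $E'$ has strictly smaller mass than $E$. A selected face is thus the unique heaviest $j$-face.

*(b) The map from $g$ to the layer masses of $P_g$ is a diffeomorphism onto the open simplex.*

For $1\le i\le m$, choose an affine function $\psi_i$ that vanishes on $F_{i-1}$ and is positive on $F_i\setminus F_{i-1}$. Together with the constant, these form a basis of the affine functions. We may therefore write $P_g\propto\exp\sum_it_i\psi_i(\phi)$.

The unnormalized weight of layer $0$ is constant. That of layer $i$ depends only on $t_1,\dots,t_i$, and it increases in $t_i$ from $0$ to $\infty$ with positive derivative. The system is triangular, which proves (b).

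### Proof of (5)

Observing only the layer cannot increase the Fisher matrix. By (b) and the symmetry of the simplex, the parameters for which $P_g$ selects $E$ have Fisher volume at least $v_m/\binom{m+1}{j+1}$. By (a), these sets of parameters are disjoint. Thus $e^{c_{\mathcal M}}\ge2^{-m-1}v_mf_j$. ∎

### Proof of (6)

Let $b=\lfloor N/(2m+2)\rfloor\ge1$. Consider the $b^{m+1}$ integer vectors with $b<N_i\le2b$ for $i\le j$ and $1\le N_i\le b$ for $i>j$. At least $b^m/(m+1)$ of them have the same sum $N'$, and $b<N'\le N$.

For each such vector and each $E$, use (b) to choose $g$ with $p_i=N_i/N'$. By Stirling's bounds, $N'$ samples have layer counts $(N_i)$ with probability

$$\frac{N'!}{\prod_iN_i!}\prod_i\Big(\frac{N_i}{N'}\Big)^{N_i}\ge\frac{\sqrt b}{(e\sqrt{2b})^{m+1}} .$$

By (a), applied to the empirical measure, all these events are disjoint. Hence $S_N\ge S_{N'}\ge f_j\,b^{m/2}e^{-O(m)}$. ∎

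## SI-3. Circuits inside an extended model

In SI-3 to SI-5 the model is $\Lambda$-extended. Implied constants there do not depend on $C$, which is chosen last. The hypotheses give $n,d\ge\Lambda^C$ and $m\le n^k$. In particular $\Lambda\ge\log n\ge C\log2$, so $\Lambda$ exceeds any required constant.

Put $x_i=(1-s_i)/2\in\{0,1\}$ and $x^\mu=\prod_{i\in\mu}x_i$. Since $\mathcal M$ is a simplicial complex, $1$ and the $x^\mu$, $\mu\in\mathcal M$, span the same space $\mathcal H$ as $1$ and the $\phi^\mu$. Ground sets are the sets of maximizers of functions in $\mathcal H$.

### Words

Let $\kappa$ be the least power of two with $\kappa\ge\Lambda^{k+4}$. Let $\mathcal C$ be the code (Q5) of length $\ell=12\log_2\kappa$, so that $|\mathcal C|=\kappa^2$.

A *word* is a string over an alphabet of size $q=q(k)$, made of segments of length $\ell$. There is one segment for each pair $\{j,j'\}\subset\{0,\dots,k-1\}$, and one spare segment. The number of words is $h=\Lambda^{O(1)}$.

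Two words are *close* if they agree in at least $\ell/4$ positions. For $2\le r\le k$, a tuple $\mathbf a=(a_0,\dots,a_{r-1})$ is *good* if there are fewer than $\ell/4$ positions at which some two of its words agree. No two words of a good tuple are close. For large $q$, a uniformly random tuple fails to be good with probability at most

$$2^{k^2\ell}(k^2/q)^{\ell/4}\le1/\kappa .$$

For $u\in\mathcal C$, define $\mathbf a^u$ as follows. For all $j<j'<r$, exchange the letters of $a_j$ and $a_{j'}$ in segment $\{j,j'\}$ at the positions where $u$ equals $1$. This is a group action, and it preserves goodness. Moreover,

$$u\ne u'\ \Longrightarrow\ a_j^u\text{ and }a_{j'}^{u'}\text{ are close, for all }j,j'. \tag{10}$$

Indeed, for $j=j'$ they agree on the spare segment. For $j\ne j'$ they agree in segment $\{j,j'\}$ wherever $u$ and $u'$ differ.

If $\mathbf a$ is good, the $r\kappa^2$ words $a_j^u$ are distinct. For equal $u$ this is clear. If $a_j^u=a_{j'}^{u'}$ with $u\ne u'$, then by (10) this word is close to another word of the good tuple $\mathbf a^{u'}$, which is impossible.

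For a large integer $A=A(k)$, set

$$W=\lceil h\Lambda\rceil^{A},\qquad J=\lceil\Lambda^7W^2\rceil,\qquad\rho=hJ,\qquad W'=\rho^A .$$

All these numbers are $\Lambda^{O(1)}$.

### Buses

By (E2) and (Q4), $G$ has $\Omega(\Lambda^{C-5})$ disjoint connected dominating sets. Call the $W'$ smallest of them *buses*. Together they contain at most $n/\Lambda^4$ spins.

### Keys

By (E1), at least $m/2$ operators avoid the buses. At least $m/(2k)$ of these have the same order $r_0$. Choose at random disjoint sets $Y_1,\dots,Y_{r_0}$ outside the buses, each of $\lceil n/\Lambda^4\rceil$ spins. For some choice, at least $m/(2k\Lambda^{4k})$ tuples in $Y_1\times\dots\times Y_{r_0}$ form operators. The spins in these sets are the *keys*.

*Claim.* Suppose $2^\beta\le m/\Lambda^{7k}$. One can give the spins of each $Y_j$ binary tags of a common length $\beta_j$, with $\sum_j\beta_j=\beta$, so that every $\omega\in\{0,1\}^\beta$ is the concatenated tag of one such operator $\mu_\omega$.

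*Proof:* Group the tuples by their first $r_0-1$ entries. For some $t$, the groups with size in $[t,2t)$ contain a fraction $\Omega(1/\log n)$ of the tuples. Keep only these groups.

Let $2^{\beta_{r_0}}$ be the largest power of two not exceeding $\max\{1,t/((k+2)\log n)\}$, and tag $Y_{r_0}$ at random. By a union bound, with positive probability every tag occurs in every kept group.

Repeat the argument on the prefixes of the kept groups. Each round loses a factor $O(\log^2n)$, so all strings of some length $\beta_0$ occur, with $2^{\beta_0}\ge m/\Lambda^{7k}$. Shortening the tags gives the claim. ∎

### Processors

A *processor* is a subdivision of the complete graph $K_W$ in $G$ with $O(W^2\log^2n)$ vertices. Among its $W$ branch vertices, $h$ are called *ports*. Each port is assigned $J$ of its neighbours, called its *leaves*.

*Claim.* There is a family of processors, disjoint from each other and from the buses and keys, with all leaves distinct and with the following property. All but $O(n/\Lambda^2)$ spins are leaves that are not keys and lie in no bus or processor.

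We call these leaves *data spins*. There are at most $n/\rho$ processors, since each has $\rho$ leaves.

*Proof:* We add processors greedily, using the usual passage to an expanding subgraph (cf. [18]). Let $Z$ consist of the buses, the keys and the processors chosen so far. Then

$$|Z|=O(n/\Lambda^4)+O(nW^2\Lambda^2/\rho)=O(n/\Lambda^4).$$

Let $U$ be the set of spins outside $Z$ that are not yet leaves. Suppose $|U|\ge n/\Lambda^2$, and let $\delta\ge\Lambda^C$ be the minimum degree of $G$.

At least $\delta|U|/2-\Lambda\delta|Z|\ge\delta n/(4\Lambda^2)$ edges of $G-Z$ meet $U$. By a random choice, some $U'\subset U$ contains exactly one end of at least half of these edges. This gives a bipartite graph with more than $\gamma n\log n$ edges, where $\gamma=\delta/(9\Lambda^3)$.

Take a vertex-minimal nonempty induced subgraph $G'$ of it with more than $\gamma v\log v$ edges, where $v=|G'|$. By minimality, its minimum degree is at least $\gamma$.

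Consider a set of $a$ vertices of $G'$, where $1\le a\le v/2$, with $b$ outside neighbours. We show that $b\ge a/(4\log n)$. This is clear if $b>a/2$. Otherwise, every edge avoids the set or lies in its closed neighbourhood, and minimality gives

$$v\log v<(v-a)\log v+(a+b)\log(3v/4).$$

Hence $b\log v>a\log(4/3)>a/4$.

Now delete any set of at most $\gamma/(16\log n)$ vertices from $G'$. Balls of radius one still have at least $\gamma/2$ vertices. They then grow by a factor $1+1/(8\log n)$ at each step until they exceed $v/2$. So any two remaining vertices are joined by a path of length $O(\log^2n)$.

Pick $W$ branch vertices on the side opposite to $U'$. Join them pair by pair with such paths, avoiding the interiors of earlier paths and the other branch vertices. Give $h$ of them $J$ distinct leaves each in $U'$. All this is possible because $\gamma\ge\Lambda^{C-4}$. The process therefore continues until $|U|<n/\Lambda^2$. ∎

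### Programming the spins

In each processor, label the ports bijectively by words, and label the leaves of each port by $1,\dots,J$. The labels are chosen in SI-4. A data spin is then specified by its processor $\xi$ and its *slot* $(a,\iota)$.

Attach the interior of each path of a processor to one of its ends. This splits the processor into $W$ connected, pairwise adjacent *branch sets*. Each bus and each branch set will hold one bit.

Suppose we are given the following circuits of AND and NOT gates.

* One circuit with at most $W'$ nodes is placed on the buses. It has input $\omega\in\{0,1\}^\beta$ and one output $e_{a,\iota}$ for each slot.
* For each $\xi$, a circuit with at most $W$ nodes is placed on the branch sets of $\xi$. It reads $\omega$ from the buses and has a private binary input $z_\xi$. Its outputs are a bit $o_{\xi,a}$ at each port $a$, and the binary digits of a nonnegative integer $\mathrm{cost}_\xi$.

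Call a configuration *admissible* if:

1. every bus and branch set is constant, and every gate is correct;
2. the data spin of $\xi$ in slot $(a,\iota)$, if present, equals $e_{a,\iota}\,o_{\xi,a}$;
3. a key is $0$ unless its tag matches the corresponding part of $\omega$;
4. all unused spins are $0$.

Admissible configurations are parametrized freely by $\omega$, the $z_\xi$ and the matching keys.

*Claim.* Some $V\in\mathcal H$ vanishes on the admissible configurations and is positive on all others.

*Proof:* The relation $y=xx'$ has the penalty $3y+xx'-2xy-2x'y$. The relation $y=1-x$ has the penalty $(x+y-1)^2$. For a key, use its value times the Hamming distance between its tag and its part of $\omega$. For an unused spin, use its value.

Every product that occurs can be represented by an edge of $G$. Indeed, buses dominate, branch sets of one processor are adjacent, and leaves are adjacent to their ports.

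Finally, add a sufficiently large multiple of $\sum(x_i-x_{i'})^2$, taken over the edges inside buses and branch sets. ∎

## SI-4. Storing integers in the couplings

### Discarding operators

Choose the labels of the ports and leaves uniformly and independently. Data spins of different processors then have independent uniform slots. Put $D_r=\Lambda^2d/\rho^{r-1}\ge1$. We discard three kinds of operators.

*(i) Fields, operators containing a spin that is not a data spin, and operators containing two leaves of one processor.* By (E1), their number is at most

$$n+O(n/\Lambda^2)\Lambda d+n\rho d/\Lambda^C=O(m/\Lambda).$$

*(ii) Remaining operators whose words do not form a good tuple.* Their expected number is at most $m/\kappa$.

*(iii) Crowded operators.* An operator $\mu$ of order $r$ that survives (i) is *crowded* if, for some $i\in\mu$, more than $D_r$ operators of order $r$ survive (i), contain $i$, and have the same set of slots as $\mu$.

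Fix $\mu$ and $i$. At most $k\rho d/\Lambda^C$ operators through $i$ have a further spin on one of the processors of $\mu$. There are at most $\Lambda d$ others, and each has the slots of $\mu$ with probability $O(\rho^{1-r})$. The expected count is therefore $O(D_r/\Lambda)$. By Markov's inequality, $\mu$ is crowded with probability $O(1/\Lambda)$.

We can thus fix the labels so that the set $\mathcal M'$ of retained operators has size $m-O(m/\Lambda)$.

Consider a processor $\xi$, a good $r$-tuple $\mathbf a$, and leaf labels $\boldsymbol\iota=(\iota_0,\dots,\iota_{r-1})$. Take the operators of $\mathcal M'$ whose slots are exactly the $(a_j,\iota_j)$ and whose spin in slot $(a_0,\iota_0)$ belongs to $\xi$. Identify each of them with the tuple $(\xi_1,\dots,\xi_{r-1})$ of the processors of its other spins. Call this set of tuples $\Psi_\xi(\mathbf a,\boldsymbol\iota)$. By (iii), it has at most $D_r$ elements.

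### Measurements

Let $P_r$ be the least power of $4$ with $P_r\ge(8k)^kD_r$. A *shape* of order $r$ is a tuple of powers of two $p_1,\dots,p_{r-1}\ge2$ with $\prod_jp_j^2=P_r$. A *colouring* $\chi$ of this shape consists of maps $\chi_j$ from the processors to the planes $\mathbb F_{p_j}^2$.

For $Q\in\mathbb Z^{\mathcal M'}$ and $\mathbf y\in\prod_j\mathbb F_{p_j}^2$, define the *measurement*

$$w_\xi(\mathbf a,\boldsymbol\iota,\chi,\mathbf y)=\sum_{\substack{\mu=(\xi_1,\dots,\xi_{r-1})\in\Psi_\xi(\mathbf a,\boldsymbol\iota)\\ \chi_j(\xi_j)=y_j\ \text{for all }j}}Q_\mu .$$

*Claim.* There is a list of at most $\Lambda^k$ colourings whose measurements determine $Q$.

*Proof:* Let $\Psi$ be a nonempty set of at most $D_r$ tuples. Suppose $d_1$ different first entries occur, and choose one that occurs least often. Among the tuples with this entry, suppose $d_2$ different second entries occur, and again choose a rarest one. Continuing, we single out one tuple, and $d_1\cdots d_{r-1}\le D_r$.

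Choose powers of two with $2kd_j\le p_j^2<8kd_j$, and then increase $p_1$ to obtain a shape. Take a random colouring of this shape. With probability at least $1/2$, at every step $j$ the chosen entry has a colour different from those of its $d_j-1$ competitors. In that case no other tuple of $\Psi$ has the same colours as the chosen one.

Remove the chosen tuple and repeat. Over all the sets $\Psi_\xi(\mathbf a,\boldsymbol\iota)$ there are at most $k!\,m$ removals. With $O(\log n)$ independent colourings of each shape, with positive probability every removal is served by some colouring. The measurements then determine the $Q_\mu$ in the reverse order of removal.

There are $O(\log^{k-2}n)$ shapes, so at most $\Lambda^k$ colourings are used. ∎

Fix this list. The number of measurements is at most

$$\sum_r\frac n\rho\,\rho^r\,\Lambda^kP_r=O(\Lambda^{k+2}m).$$

### Linear constraints

Put $B=\lfloor\log_2(\sqrt d/(\kappa\rho)^k)\rfloor$. Then $1\le B=O(\log n)$. Identify the group $\mathcal C$ with $\mathbb F_\kappa^2$, and let $\mathcal C_0,\dots,\mathcal C_{B-1}$ be distinct lines through the origin. Order each field $\mathbb F_p$ by a binary representation.

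We impose the following constraints on $Q$, for all values of the arguments not mentioned.

* **(L1)** If $p_j\ge\kappa$, the measurements sum to zero as $y_j$ runs over any line whose slope is among the first $p_j/\kappa$ elements of $\mathbb F_{p_j}$.
* **(L2)** For every $l<B$, $\ \sum_{u\in\mathcal C_l}w_\xi(\mathbf a^u,\boldsymbol\iota,\chi,\mathbf y)=0$.
* **(L3)** Every measurement with more than $\kappa$ terms is zero.

The number of constraints (L1) is at most $k/\kappa$ times the number of measurements. For (L2) the factor is $B/\kappa$, because $\mathcal C$ acts freely on good tuples. Each $Q_\mu$ occurs in at most $k!\,\Lambda^k$ measurements, so (L3) gives at most $k!\,\Lambda^km/\kappa$ constraints. In all there are $O(m/\Lambda)$ constraints, each with coefficients in $\{0,1\}$.

Let $1\le R\le m$ be an integer. We count solutions by the pigeonhole argument of Siegel's lemma. On $\{0,\dots,R\}^{\mathcal M'}$, each constrained form takes at most $mR+1$ values. Take a largest common level set of these forms and subtract one of its elements from all of them. This yields at least

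$$\frac{(R+1)^{m-O(m/\Lambda)}}{(mR+1)^{O(m/\Lambda)}}\ge R^me^{-O(m)} \tag{11}$$

solutions $Q$ with entries in $[-R,R]$. By (L3), all their measurements lie in $[-\kappa R,\kappa R]$.

### Multiplying a measurement

Let $y\in\mathbb F_{p_j}^2$, and let $t\le\max(1,p_j/\kappa)$ be a power of two. If $p_j<\kappa$, put $\Sigma_j(y,t)=\{y\}$. Otherwise, let $\Sigma_j(y,t)$ be the union of the lines through $y$ with the first $t$ slopes, with $y$ removed. In the second case, (L1) shows that the sum of a measurement over $\Sigma_j(y,t)$ is $-t$ times its value at $y$.

For every shape,

$$\prod_j\max(1,p_j/\kappa)\ge\sqrt{P_r}/\kappa^k\ge2^B .$$

So for each $l<B$ we can fix permitted values $t_{j,l}$ with $\prod_jt_{j,l}=2^l$. Apply (L1) in each coordinate, and then (L2). The result is

$$\sum_{u\in\mathcal C_l\setminus\{0\}}\ \ \sum_{\mathbf y'\in\prod_j\Sigma_j(y_j,t_{j,l})}w_\xi(\mathbf a^u,\boldsymbol\iota,\chi,\mathbf y')=\sigma\,2^l\,w_\xi(\mathbf a,\boldsymbol\iota,\chi,\mathbf y), \tag{12}$$

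where the sign $\sigma=\pm1$ depends only on the shape.

## SI-5. Proof of Proposition 3

### Queries

A *query* is a tuple $(r,\mathbf a,\boldsymbol\iota,\chi,\mathbf y,\theta)$. Its first five entries specify a measurement of order $r$ for every processor. The offset $\theta$ ranges over the numbers $-\kappa R+i(2^B-1)$ with $i\in\mathbb Z$ and $0\le i\le2\kappa R/(2^B-1)$.

Write the entries in binary, using $i$ for $\theta$ and the position in the list for $\chi$. The entry $\mathbf y$ takes $\log_2P_r$ bits, and $P_r=O(\Lambda^2d)$. Queries are therefore encoded by strings $\omega$ of a common length $\beta$, with

$$2^\beta\le\Lambda^{A'}(d+R\sqrt d)$$

for a constant $A'=A'(k)\ge7k$. Choose

$$R=\big\lfloor N/(\Lambda^{3A'}\sqrt d)\big\rfloor .$$

For $C\ge3A'$ and $d\Lambda^C\le N\le m$, we have $1\le R\le m$ and $2^\beta\le N/\Lambda^{7k}$. In particular, the key operators $\mu_\omega$ of SI-3 exist.

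### The circuits

The private input of $\xi$ is a $B$-bit integer $z_\xi=\sum_{l<B}2^lz_{\xi,l}$. Put $\Theta=6m^2$.

Suppose $\omega$ encodes a query. For every $l<B$ and every $u\in\mathcal C_l\setminus\{0\}$, set

$$e_{a_j^u,\iota_j}=1\quad(0\le j<r),\qquad o_{\xi,a_0^u}=z_{\xi,l},$$

$$o_{\xi,a_j^u}=\mathbf 1\big[\chi_j(\xi)\in\Sigma_j(y_j,t_{j,l})\big]\quad(1\le j<r).$$

All other bits $e$ and $o$ are zero. This is consistent, because the lines $\mathcal C_l$ meet only at the origin and the words $a_j^u$ are distinct. Set

$$\mathrm{cost}_\xi=\tfrac12\Theta^r(z_\xi+\theta)^2 .$$

If $\omega$ encodes no query, all bits $e$ and $o$ are zero, and $\mathrm{cost}_\xi=z_\xi$.

These circuits fit in the space available. The input $\omega$ has at most $\log_2m$ bits. A processor needs tables indexed by tuples of words and by colourings, and it needs only its own colours $\chi_j(\xi)$. Beyond that, it performs integer and finite-field arithmetic on $O(\log n)$ bits. Its circuit has size $(h\Lambda)^{O(1)}$, and the circuit on the buses has size $\rho^{O(1)}$. These exponents do not depend on $A$, so the sizes are at most $W$ and $W'$ for large $A$.

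The circuits do not depend on $Q$.

### The energy of an admissible configuration

Fix one of the vectors $Q$ counted in (11), and put

$$Q^{(r)}(x)=\sum_{\mu\in\mathcal M',\,|\mu|=r}Q_\mu x^\mu .$$

Consider an admissible configuration whose query has order $r$. Suppose $\mu\in\mathcal M'$ and $x^\mu=1$. Then every spin of $\mu$ lies in one of the slots $(a_j^u,\iota_j)$. No two words of $\mu$ are close, by (ii). By (10), they all come from a single $u$, and they have distinct indices $j$.

It follows that $Q^{(r')}(x)=0$ for $r'>r$. It also follows that every nonzero term of order $r$ belongs to exactly one set $\Psi_\xi(\mathbf a^u,\boldsymbol\iota)$. Summing these terms with (12) gives

$$Q^{(r)}(x)=\sum_\xi\sum_{l<B}z_{\xi,l}\,\sigma2^lw_\xi=\sigma\sum_\xi z_\xi w_\xi,\qquad w_\xi=w_\xi(\mathbf a,\boldsymbol\iota,\chi,\mathbf y).$$

Define

$$H_Q=\sum_{r'=2}^k\Theta^{r'}Q^{(r')}-\sum_\xi\mathrm{cost}_\xi .$$

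This belongs to $\mathcal H$, since each cost is linear in its digits. On admissible configurations with the given query,

$$H_Q=-\tfrac12\Theta^r\sum_\xi(z_\xi+\theta-\sigma w_\xi)^2+\text{const}+\varepsilon(x).$$

Here $\varepsilon$ collects the orders below $r$, and $|\varepsilon|\le\Theta^{r-1}mR\le\Theta^r/6$.

The first term has the unique maximizer

$$z_\xi=\min\big\{2^B-1,\ \max\{0,\ \sigma w_\xi-\theta\}\big\}, \tag{13}$$

with a gap of at least $\Theta^r/2$. So (13) is also the unique maximizer of $H_Q$ over the $z_\xi$. If $\omega$ encodes no query, the unique maximizer is $z_\xi=0$. In both cases, call the maximum $M_Q(\omega)$.

### Making all queries tie

Choose numbers $\lambda_\omega>k$ such that $M_Q(\omega)+\lambda_\omega$ does not depend on $\omega$. Consider the function

$$H_Q+\sum_\omega\lambda_\omega x^{\mu_\omega}-\sum_{i\text{ a key}}x_i-\Xi\,V\ \in\mathcal H .$$

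For large $\Xi$, all its maximizers are admissible.

Given $\omega$, admissibility forces $x^{\mu_{\omega'}}=0$ for every $\omega'\ne\omega$. The unique best choice of keys is therefore to switch on exactly the spins of $\mu_\omega$. This contributes $\lambda_\omega-r_0$.

All strings $\omega$ thus attain the same maximum, each at exactly one configuration. The ground set has $2^\beta\le N/\Lambda^2$ elements.

This ground set displays the values (13) for every query. The sum of (13) over all offsets $\theta$ is $\sigma w_\xi+\kappa R$, because $|w_\xi|\le\kappa R$. So the ground set determines every measurement, and hence determines $Q$. By (11), we obtain at least

$$R^me^{-O(m)}\ge\big(N/(\Lambda^{O(1)}\sqrt d)\big)^m$$

distinct ground sets. ∎

## SI-6. Proof of Theorem 2

The upper bounds follow from Theorem 1. It remains to prove the lower bounds.

### Extended models

Let $d\Lambda^C\le N\le m$, and let $X$ be a ground set from Proposition 3, with parameter $g$. As $t\to\infty$, $P_{tg}$ tends to the uniform distribution on $X$. Under this limit, the set of configurations seen in $N$ samples is exactly $X$ with probability at least

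$$1-|X|e^{-N/|X|}\ge1-me^{-\Lambda^2}\ge\tfrac12 .$$

These events are disjoint for different $X$. Therefore

$$\min(\log S_N,\ \log f)\ge m\log\frac N{\sqrt d}-O(m\log\Lambda). \tag{14}$$

This gives the first line of (8).

At $N=m$, the right side of (14) equals $\frac m2\log(mn)-O(m\log\Lambda)$. Inserting this bound for $\log f$ in (5) gives (7). Inserting it in (6) gives the second line of (8) for $N\ge2m+2$. For $m\le N<2m+2$, use $S_N\ge S_m$.

### Dense pairwise models

If $n<\Lambda^{4C+10}$, then $\log m=O(\log\Lambda)$. The lower bounds then follow from $S_N\ge1$, and from (5) and (6) with $f\ge1$.

Assume now that $n\ge\Lambda^{4C+10}$. It suffices to prove (14) for $d\Lambda^{4C}\le N\le m$, since the rest follows as above.

Put $\delta=n/\Lambda^2$, and apply the following steps to the interaction graph for as long as possible.

1. Delete a vertex of degree below $\delta$.
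2. If there is no such vertex, delete a set of fewer than $\Lambda^{3C}$ vertices that disconnects a component.

Each step of the second kind creates at least two parts with at least $\delta/2$ vertices each. Any two parts ever created are nested or disjoint, so there are at most $2n/\delta$ such steps. The number of operators lost is at most

$$n(\delta+1)+2\Lambda^{3C+2}n=O(m/\Lambda).$$

Each remaining component has minimum degree at least $\delta$ and connectivity at least $\Lambda^{3C}$. It therefore carries a $\Lambda^3$-extended model, whose parameters satisfy $m_i\ge\delta^2/2$ and $\delta/2\le d_i\le n\le\Lambda d$.

Put $N'=\min(N,\lfloor\delta^2/2\rfloor)$. Then $N'\ge N/\Lambda^5$ and $d_i\Lambda^{3C}\le N'\le m_i$. So (14) applies to each component with $N'$ samples.

Setting the lost parameters to zero shows that $S_N$ is at least the product of the $S_{N'}$ of the components. Likewise, $f$ is at least the product of their numbers of ground sets. Finally, $\sum_im_i=m-O(m/\Lambda)$ and $\log N=O(\Lambda)$, so the lost operators cost only $O(m)$. This proves (14) for $\mathcal M$. ∎

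## References

1. J. Rissanen, *Fisher information and stochastic complexity*, IEEE Trans. Inf. Theory 42 (1996).
2. Yu. M. Shtarkov, *Universal sequential coding of single messages*, Probl. Inf. Transm. 23 (1987).
3. A. Beretta, C. Battistin, C. de Mulatier, I. Mastromatteo and M. Marsili, *The stochastic complexity of spin models: Are pairwise models really simple?*, Entropy 20, 739 (2018); arXiv:1702.07549.
4. C. de Mulatier and M. Marsili, *Bayesian inference of minimally complex models with interactions of arbitrary order*, arXiv:2008.00520.
5. A. De Clercq, M. Moody and C. de Mulatier, *Modeling discrete data with high-order vector Potts models*, arXiv:2606.03429.
6. N. Bulso, M. Marsili and Y. Roudi, *On the complexity of logistic regression models*, arXiv:1903.00386.
7. W. Szpankowski and M. J. Weinberger, *Minimax pointwise redundancy for memoryless models over large alphabets*, IEEE Trans. Inf. Theory 58 (2012).
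8. F. Castillo and L. Ferroni, *Almost factorial many facets for 0/1-polytopes*, arXiv:2608.27247.
9. G. De las Cuevas and T. S. Cubitt, *Simple universal models capture all classical spin physics*, Science 351 (2016).
10. N. Alon, A. Moitra and B. Sudakov, *Nearly complete graphs decomposable into large induced matchings and their applications*, arXiv:1111.0253.
11. R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press (2014).
12. A. Edelman and E. Kostlan, *How many zeros of a random polynomial are real?*, Bull. Amer. Math. Soc. 32 (1995).
13. A. G. Kouchnirenko, *Polyèdres de Newton et nombres de Milnor*, Invent. Math. 32 (1976).
14. K. Censor-Hillel, M. Ghaffari and F. Kuhn, *A new perspective on vertex connectivity*, arXiv:1304.4553.
15. D. Avis, L. Devroye and A. Deza, *On the volumes of the elliptope, metric polytope, and cut polytope*, arXiv:2604.16735.
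16. N. Alon, *Perturbed identity matrices have high rank: proof and applications*, Combin. Probab. Comput. 18 (2009).
17. D. J. Newman and T. J. Rivlin, *Approximation of monomials by lower degree polynomials*, Aequationes Math. 14 (1976).
18. A. Shapira and B. Sudakov, *Small complete minors above the extremal edge density*, Combinatorica 35 (2015).
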